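\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}

\def\R{\mathbb{R}}
\def\S{\mathbb{S}}
\def\D{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\title{\textbf{Chernoff's Inequality and the Optimal Stein Kernel on $\S^1$, with Extensions to Spheres}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On the line, the Stein kernel is the weight of least mean in Chernoff's variance inequality. We show that Lewis's circular Stein kernel does not have this property, and we find the kernel that does. For every continuous positive density on $\S^1$ the optimal weight is unique, and it is the ratio of the support function to the curvature of a convex curve determined by the density. It gives the reversible diffusion of largest spectral gap for a given mean diffusion coefficient. On $\S^2$, the analogue of Lewis's identity has an optimal solution exactly when an explicit M\"obius transform of the distribution is the first area measure of a convex body. For the von Mises--Fisher distributions on $\S^n$, $n\geq2$, we give an optimal weight explicitly.
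\end{abstract}

\section{Introduction}

Let $X$ be a real random variable of finite variance, whose density $p$ is continuous and positive on an interval and zero elsewhere. Its Stein kernel $\tau(x)=p(x)^{-1}\int_x^\infty(y-\E[X])p(y)dy$ has three basic properties:
\begin{enumerate}
\item It integrates by parts: $\E[(X-\E[X])f(X)]=\E[\tau(X)f'(X)]$.
\item It satisfies Chernoff's inequality $\Var f(X)\leq\E[\tau(X)f'(X)^2]$ \cite{chernoff,klaassen,saumard}.
\item No weight of smaller mean satisfies this inequality, since $\E[\tau(X)]=\Var X$.
\end{enumerate}
To compare distributions on $\S^1$, Lewis \cite{lewis} replaced the identity function by a sine. With angles measured from the mean angle, so that $\E[\sin X]=0$, his circular Stein kernel is
\begin{equation}\label{eq:tauc}
\tau^c(x)=\frac1{p(x)}\int_x^\pi\sin(y)p(y)dy=-\frac1{p(x)}\int_{-\pi}^x\sin(y)p(y)dy .
\end{equation}
It has the first property in the form $\E[\sin(X)f(X)]=\E[\tau^c(X)f'(X)]$, and so does $\tau^c+b/p$ for every constant $b$. We ask whether it has the other two properties and, if not, what should take its place.

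\subsection{Motivation and Background}

Let $X\sim P$ take values in $\S^n$. A \emph{weight} is a Borel field $w$ of symmetric positive semi-definite endomorphisms of the tangent spaces, and its \emph{cost} is $\E[\tr w(X)]$. We call $w$ a \emph{Chernoff weight} if
\begin{equation}\label{eq:chernoff}
\Var f(X)\leq\E\langle w\nabla f,\nabla f\rangle(X)\qquad\text{for all }f\in C^1(\S^n).
\end{equation}
Applying \eqref{eq:chernoff} to the coordinates of a map shows that the cost is at least
\[ V(P)=\sup\big\{\E|F(X)-\E[F(X)]|^2:\ F:\S^n\to\ell^2\text{ is $1$-Lipschitz}\big\}. \]
A Chernoff weight of cost $V(P)$ is called \emph{optimal}. Inequality \eqref{eq:chernoff} says that the diffusion with generator $p^{-1}\mathrm{div}(pw\nabla\,\cdot)$ has spectral gap at least $1$. So an optimal weight, divided by $V(P)$, gives the largest spectral gap at unit cost, and this gap is $1/V(P)$.

On $\R^d$, Cui, Tong and Zahm \cite{ctz} showed that Fathi's moment map Stein kernel \cite{fathi} is optimal when the moment map is sufficiently regular. Leli\`evre, Pavliotis, Robin, Santet and Stoltz \cite{lprss} studied the problem on the torus with an $L^q$ constraint on $pw$; our cost is the case $q=1$. They proved existence under an additional pointwise upper bound, derived necessary conditions, and solved a homogenised limit. They point out that it is unclear how to apply the Euclidean technique to a periodic state space; see also \cite{bz}. The obstacle is that on $\R^d$ the identity map has maximal variance for every distribution, whereas on $\S^1$ the maximising map is one of the unknowns.

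The duality between spectral gaps and maximal variance is known for graphs \cite{sbxd,ghw}, and Nayatani \cite{nayatani} formulated it on manifolds. The closest result to ours is due to Winter \cite[Theorem 3.2]{winter}, building on Izmestiev \cite{izmestiev}. He proved that a convex polytope has maximal variance for its edge lengths when its vertices are weighted by the Wachspress coordinates of an interior point. This is the discrete counterpart of Lemma \ref{lem:oval} and of part a) of Theorem \ref{thm:sphere} below, where a measure is built from a convex body. Our main concern is the opposite direction, in which the measure is given and the body has to be found.

\subsection{Main Results}

We first show that, for a continuous positive density, $\tau^c$ is never a Chernoff weight. It must be multiplied by at least $8$, and $8$ is the exact constant for all von Mises, wrapped normal and wrapped Cauchy distributions (Theorem \ref{thm:eight}).

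To state the replacement, call $\Gamma:\S^1\to\R^2$ a \emph{pointed oval} if it is a $C^2$ anticlockwise arclength parametrisation of the boundary of a convex body, with curvature $k>0$ and with the origin in the interior. Write $h(x)$ for the distance from the origin to the tangent line at $\Gamma(x)$.

\medskip\noindent\textbf{Theorem \ref{thm:circle}.} \textit{For every continuous positive density $p$ on $\S^1$ there is a pointed oval, unique up to rotation, such that $p\propto k/h^2$. The function $\tau^*=h/k$ is the unique optimal weight, and $\E[\Gamma(X)f(X)]=\E[\tau^*(X)\Gamma'(X)f'(X)]$ for all $f\in C^1(\S^1)$.}
\medskip

Thus $\tau^*$ has all three properties. It is of the form $a\tau^c+b/p$ only for the densities $p\propto(1-\rho\cos x)^{-2}$ (Corollary \ref{cor:kepler}). These are the densities for which the inclusion $\S^1\subset\R^2$ has maximal variance.

In any dimension we say that $P$ is \emph{round} if the inclusion $\S^n\subset\R^{n+1}$ has maximal variance. We shall see that $P$ is round exactly when some optimal weight satisfies the analogue of Lewis's identity. Let $\nu_P$ be the M\"obius transform of $P$ defined in \eqref{eq:mobius}; it equals $P$ when $\E[X]=0$.

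\medskip\noindent\textbf{Theorem \ref{thm:sphere} b).} \textit{A distribution $P$ on $\S^2$, other than a point mass, is round if and only if $\nu_P$ is the first area measure of a convex body in $\R^3$. The optimal weight is then unique.}
\medskip

Deciding whether $P$ is round is therefore the Christoffel problem of convex geometry, which was solved by Firey \cite{firey} and Berg \cite{berg}. For rotationally symmetric continuous positive densities on $\S^n$, $n\geq2$, we give an explicit criterion and an explicit weight (Theorem \ref{thm:zonal}). In particular, the von Mises--Fisher distribution with $\kappa>0$ is round on every sphere except the circle.

\medskip
\textbf{Notation and conventions.} Lipschitz constants refer to the geodesic distance $d$, and $P$ is never a point mass. We write $m\in\R^{n+1}$ for the mean vector and $\rho=|m|<1$ for the mean resultant length, so $P$ is round when $V(P)=1-\rho^2$. Points of $\S^1$ are written as angles, with the origin chosen so that $m=\E[e^{iX}]=\rho$. A convex body is a non-empty compact convex set, and $B$ is the unit ball. We omit the argument $X$ inside expectations when no confusion can arise.

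\section{The Circular Stein Kernel as a Weight}

We begin by measuring how far $\tau^c$ is from satisfying Chernoff's inequality.

\begin{theorem}\label{thm:eight}
Let $P$ have a continuous positive density $p$ on $\S^1$, and let $C(P)$ be the least constant such that $\Var f\leq C(P)\E[\tau^cf'^2]$ for all $f\in C^1(\S^1)$. Then $C(P)\geq8$. If $p$ is non-decreasing on $[-\pi,0]$ and non-increasing on $[0,\pi]$, then $C(P)=8$.
\end{theorem}
\begin{proof}
For the lower bound, note that $(\tau^cp)(\pi-u)\sim p(\pi)u^2/2$ as $u\downarrow0$. Take $\psi\in C_c^\infty(\R)$ and $f(\pi-u)=u^{-1/2}\psi(L+\log u)$, with $f=0$ elsewhere. As $L\to\infty$,
\[ \E[f]\to0,\qquad\E[f^2]\to p(\pi)\int\psi^2,\qquad\E[\tau^cf'^2]\to\frac{p(\pi)}2\int\Big(\psi'^2+\frac{\psi^2}4\Big). \]
Dilating $\psi$ makes $\int\psi'^2/\int\psi^2$ arbitrarily small, so $C(P)\geq8$.

For the upper bound, put $\gamma(x)=\sin(x/2)\cos(x/2)^{-1/2}$ on $[0,\pi)$. With $c=\cos(t/2)$ we have
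\[ \gamma'(t)=\frac{1+c^2}{4c^{3/2}},\qquad\int_t^\pi\gamma(x)dx=4c^{1/2},\qquad\int_t^\pi\sin(x)dx=2c^2 . \]
The ratio $\gamma(x)/\sin x$ increases and $p$ does not. Chebyshev's integral inequality for the measure $\sin(x)dx$ on $(t,\pi)$ therefore gives
\[ \int_t^\pi\gamma p\,dx\leq2c^{-3/2}\int_t^\pi\sin(x)p(x)dx\leq8\gamma'(t)\tau^c(t)p(t). \]
By the Cauchy--Schwarz inequality, $(f(x)-f(0))^2\leq\gamma(x)\int_0^xf'^2/\gamma'\,dt$. Multiplying by $p$ and changing the order of integration,
\[ \int_0^\pi(f-f(0))^2p\,dx\leq8\int_0^\pi\tau^cf'^2p\,dt. \]
The same argument applies on $[-\pi,0]$, and $\Var f\leq\E[(f-f(0))^2]$.
\end{proof}

\begin{example}
The uniform, von Mises, wrapped normal and wrapped Cauchy distributions all have $C(P)=8$, whatever their concentration. Without monotonicity there is no universal bound. For the Bingham density $p\propto e^{\kappa\cos^2x}$, take $f=\cos$ and let $\kappa\to\infty$. Then $\Var f\to1$, while $\tau^cp\leq\E|\sin X|$ gives $\E[\tau^cf'^2]\leq\pi\E|\sin X|\to0$.
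\end{example}

\section{Weights and Maximal Variance}

To obtain existence we allow the product $wP$ to be a measure.

\begin{definition}
A \emph{conductance} is a finite measure $\sigma$ on $\S^n$ with values in the symmetric positive semi-definite endomorphisms of the tangent spaces. We write $\D_\sigma(f,g)=\int\langle\nabla f,d\sigma\,\nabla g\rangle$. The conductance is \emph{admissible} if $\Var f\leq\D_\sigma(f,f)$ for all $f\in C^1(\S^n)$, and \emph{minimal} if in addition $\int\tr d\sigma=V(P)$.
\end{definition}

The next lemma is the form of the duality of \cite{sbxd,ghw,nayatani} that we need.

\begin{lemma}\label{lem:dual}
Every admissible conductance has $\int\tr d\sigma\geq V(P)$, and a minimal conductance exists.
\end{lemma}
\begin{proof}
Truncating coordinates and averaging over small rotations, we may restrict the supremum defining $V=V(P)$ to $C^1$ maps with finitely many coordinates. For such a map put $A_F=\sum_i\nabla F_i\otimes\nabla F_i$. It is $1$-Lipschitz exactly when $A_F\leq I$, and then
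\begin{equation}\label{eq:weak}
\sum_i\Var F_i\leq\sum_i\D_\sigma(F_i,F_i)=\int\tr(A_F\,d\sigma)\leq\int\tr d\sigma .
\end{equation}

In the Banach space of continuous symmetric tensor fields, consider the sets
\[ \mathcal K=\Big\{A_F:\sum_i\Var F_i=1\Big\},\qquad\mathcal U=\{A:A<I/V\text{ everywhere}\}. \]
The first is convex, by concatenation of maps, and the second is convex and open. They are disjoint by the definition of $V$. The Hahn--Banach theorem gives a non-zero tensor-valued measure $\sigma$ with $\int\tr(A\,d\sigma)\leq\int\tr(A'd\sigma)$ for all $A\in\mathcal U$ and $A'\in\mathcal K$. Since $\mathcal U$ is stable under subtracting positive semi-definite fields, $\sigma$ is a conductance. Normalise it by $\int\tr d\sigma=V$ and let $A$ increase to $I/V$. This gives $\D_\sigma(f,f)\geq1$ whenever $\Var f=1$.
\end{proof}

A vector on which a non-negative quadratic form vanishes lies in the kernel of the form. So if $\sigma$ is admissible and $\Var f=\D_\sigma(f,f)$, then
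\begin{equation}\label{eq:EL}
\D_\sigma(f,\phi)=\Cov(f,\phi)\qquad\text{for all }\phi\in C^1(\S^n).
\end{equation}

On the circle a conductance is a positive measure, and its singular part plays no role.

\begin{lemma}\label{lem:ac}
Let $\sigma$ be admissible on $\S^1$, with absolutely continuous part $s\,dx$. Then $\Var f\leq\int sf'^2dx$ for every Lipschitz $f$. In particular, a minimal conductance is absolutely continuous.
\end{lemma}
\begin{proof}
Redefine $f'$ to be zero on a null set carrying the singular part of $\sigma$, and approximate it in $L^2(dx+\sigma)$ by continuous functions. Their Lebesgue means tend to zero and can be subtracted. Integrating, we obtain $f_j\in C^1(\S^1)$ with $f_j\to f$ uniformly and $\D_\sigma(f_j,f_j)\to\int sf'^2dx$. This proves the inequality. Hence $s\,dx$ is admissible, and $\int s\,dx\geq V(P)$ by Lemma \ref{lem:dual}.
\end{proof}

It follows that on $\S^1$, with $\sigma=s\,dx$, identity \eqref{eq:EL} also holds for Lipschitz $f$ and $\phi$.

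\section{The Optimal Stein Kernel on $\S^1$}

For a pointed oval, let $T=\Gamma'$ and let $N$ be the outward unit normal. Then
\[ T'=-kN,\qquad N'=kT,\qquad h=\langle\Gamma,N\rangle=\det(\Gamma,T),\qquad h'=k\langle\Gamma,T\rangle . \]

\subsection{Main Theorem}

We first check that every pointed oval solves the problem for one density. The argument adapts the proof of Wirtinger's inequality in \cite[Section 7.7]{hlp}.

\begin{lemma}\label{lem:oval}
Let $\Gamma$ be a pointed oval, and choose $c>0$ so that $p=ck/h^2$ is a probability density. Then $h/k$ is an optimal weight, $\E[\Gamma]=0$ and $\E|\Gamma|^2=V(P)$.
\end{lemma}
\begin{proof}
Put $s=c/h=ph/k$. Then
\begin{equation}\label{eq:ode}
(s\Gamma')'=-\frac{ck}{h^2}\big(\langle\Gamma,T\rangle T+hN\big)=-p\Gamma .
\end{equation}
Integrating this against $1$ and against $\Gamma$ gives $\E[\Gamma]=0$ and $\E|\Gamma|^2=\int s\,dx$. By Lemma \ref{lem:dual}, it remains to show that $s\,dx$ is admissible.

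For $x\in\S^1$, let $x^*$ be the point such that $\Gamma(x^*)$ is a negative multiple of $\Gamma(x)$. This defines a continuous involution. So for $f\in C^1(\S^1)$ there is a point $x_0$ with $f(x_0)=f(x_0^*)$. Put $g=f-f(x_0)$ and $u=\det(\Gamma(x_0),\Gamma)$. Then $(su')'=-pu$, and the only zeros of $u$ are simple zeros at $x_0$ and $x_0^*$. On each of the two arcs between them,
\[ sg'^2-pg^2=s\Big(g'-\frac{u'}ug\Big)^2+\Big(\frac{su'g^2}u\Big)' . \]
Since $g^2/u\to0$ at the endpoints, $\int sf'^2dx\geq\E[g^2]\geq\Var f$.
\end{proof}

\begin{theorem}\label{thm:circle}
Let $P$ have a continuous positive density $p$ on $\S^1$.
\begin{enumerate}[a)]
\item There is a pointed oval $\Gamma$, unique up to rotation, such that $p\propto k/h^2$.
\item The function $\tau^*=h/k$ is the unique optimal weight, up to null sets. It satisfies $\E[\Gamma f]=\E[\tau^*\Gamma'f']$ and $\Var f\leq\E[\tau^*f'^2]$ for all $f\in C^1(\S^1)$. Equality holds in the latter exactly when $f$ is an affine function of $\Gamma$.
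\item The $1$-Lipschitz maps of variance $V(P)$ are exactly the compositions of $\Gamma$ with isometric embeddings of $\R^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take a maximising sequence of centred $1$-Lipschitz maps. Their Gram kernels $\langle F(x),F(y)\rangle$ are uniformly bounded and uniformly Lipschitz, so a subsequence converges uniformly. The limit is the Gram kernel of a centred $1$-Lipschitz map into $\ell^2$ of variance $V=V(P)$.

Now let $F$ be any such map, and let $s\,dx$ be any minimal conductance. By Lemma \ref{lem:ac},
\[ V=\sum_i\E[F_i^2]\leq\sum_i\int sF_i'^2dx\leq\int s\,dx=V . \]
Hence $|F'|=1$ almost everywhere on $\{s>0\}$, and every $F_i$ satisfies \eqref{eq:EL}. The latter means that $sF'$ agrees almost everywhere with a $C^1$ map $Z$ satisfying $Z'=-pF$. Therefore $s=|Z|$ almost everywhere, and we use this Lipschitz version of $s$.

\emph{Step 1: $s$ has no zero.} Suppose that it has one. Cut the circle there and identify it with $[0,2\pi]$, so that $s(x)\leq Lx$ for some $L$. Let $\chi_\varepsilon$ equal $0$ on $[0,\varepsilon^2]$, equal $1$ on $[\varepsilon,2\pi]$, and equal $\log(x/\varepsilon^2)/\log(1/\varepsilon)$ in between. Then $\int s\chi_\varepsilon'^2dx\leq L/\log(1/\varepsilon)\to0$. The function $x-2\pi\chi_\varepsilon(x)$ vanishes at both endpoints, so it is Lipschitz on the circle. Applying Lemma \ref{lem:ac} to it and letting $\varepsilon\to0$ gives $\Var\tilde X\leq V$, where $\tilde X\in(0,2\pi)$ represents $X$. But if $Y$ is an independent copy of $X$, then
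\[ V=\tfrac12\E|F(X)-F(Y)|^2\leq\tfrac12\E[d(X,Y)^2]<\tfrac12\E[(\tilde X-\tilde Y)^2]=\Var\tilde X . \]
The middle inequality is strict because $|\tilde X-\tilde Y|>\pi$ with positive probability. This is a contradiction.

\emph{Step 2: $F$ is a locally convex plane curve.} By Step 1, $F'=Z/|Z|$, so $F$ is a $C^2$ curve of unit speed. Its coordinates solve
\begin{equation}\label{eq:sturm}
(su')'+pu=0,
\end{equation}
whose solution space has dimension two. So $F$ takes values in a plane through the origin, and we write it as $\Gamma:\S^1\to\R^2$. A closed $C^1$ curve of unit speed does not lie in a line. Hence the constant Wronskian $c=s\det(\Gamma,\Gamma')$ is non-zero, and after a reflection it is positive. Thus $h=\det(\Gamma,T)=c/s>0$. The normal component of $(sT)'=-p\Gamma$ is $sk=ph$, and so
\begin{equation}\label{eq:pair}
s=c/h,\qquad p=ck/h^2,\qquad k>0 .
\end{equation}

\emph{Step 3: $\Gamma$ is simple.} Since $\det(\Gamma,\Gamma')>0$, the argument of $\Gamma$ increases strictly, by a total of $2\pi\ell$ for some integer $\ell\geq1$. The zeros of the first coordinate $\Gamma_1$ cut the circle into $2\ell$ arcs. Suppose that $\ell\geq2$. Let $f$ be a multiple of $\Gamma_1$ on each of two of these arcs, and zero elsewhere, with the two multiples chosen so that $f\not\equiv0$ and $\E[f]=0$. Integration by parts gives $\int sf'^2dx=\Var f$. By \eqref{eq:EL}, $f$ solves \eqref{eq:sturm} on the whole circle. This is impossible, because $f$ vanishes on an arc. So $\ell=1$, and $\Gamma$ is a simple closed curve of positive curvature surrounding the origin. It is therefore a pointed oval.

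\emph{Step 4: uniqueness.} The steps above apply to every pair of a maximiser and a minimal conductance. With $\Gamma$ fixed, \eqref{eq:pair} determines $c$ and then $s$. So $\tau^*=s/p=h/k$ is the only optimal weight, and the Stein identity is \eqref{eq:ode} integrated against $f$. With $s$ fixed, a centred function attains equality in Chernoff's inequality exactly when it solves \eqref{eq:sturm}, that is, when it is linear in $\Gamma$. This proves b).

In particular, every centred maximiser has the form $A\Gamma$ with $A$ linear and $|AT|=1$. Since $T$ takes every direction, $A$ is an isometry, which proves c). Finally, by Lemma \ref{lem:oval} every pointed oval with $p\propto k/h^2$ is a centred maximiser. It is therefore an orientation-preserving orthogonal image of $\Gamma$, which proves a).
\end{proof}

\subsection{Applications of Theorem \ref{thm:circle}}

We can now say exactly when the circular Stein kernel gives the optimal weight, even allowing a rescaling and the addition of $b/p$.

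\begin{corollary}\label{cor:kepler}
For a continuous positive density $p$ on $\S^1$, the following are equivalent:
\begin{enumerate}[i)]
\item $\tau^*=a\tau^c+b/p$ for some constants $a$ and $b$;
\item $P$ is round;
\item $p(x)\propto(1-\beta\cos x)^{-2}$ for some $\beta\in[0,1)$.
\end{enumerate}
In that case $\beta=a=\rho$ and $\tau^*(x)=1-\rho\cos x$.
\end{corollary}
\begin{proof}
The tangential component of \eqref{eq:ode} is $(\tau^*p)'=-\langle\Gamma,T\rangle p$. So i) is equivalent to $\langle\Gamma,T\rangle=a\sin x$.

If ii) holds, then $\Gamma=e^{ix}-\rho$ up to rotation. Thus $k=1$ and $h=1-\rho\cos x$, which gives iii). If iii) holds, then $e^{ix}-\beta$ is the oval of $p$. It is centred, so $\beta=\rho$, and $\langle\Gamma,T\rangle=\rho\sin x$ gives i).

Suppose that i) holds. Differentiating $\langle\Gamma,T\rangle=a\sin x$ gives $kh=1-a\cos x$, which is therefore positive. Integrating gives $|\Gamma|^2=1+a^2-2a\cos x+\delta$ for a constant $\delta$. Hence $h^2=(1-a\cos x)^2+\delta$, and
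\[ 2\pi=\int k\,dx=\int\frac{1-a\cos x}{\sqrt{(1-a\cos x)^2+\delta}}\,dx . \]
This forces $\delta=0$ and $k=1$. So $\Gamma$ is a unit circle, which gives ii).
\end{proof}

The densities in iii) form the Jones--Pewsey family \cite{jp} with shape parameter $-1/2$. No von Mises density with $\kappa>0$ is among them.

On the line, the optimal weight is constant only for normal distributions. The circle has no corresponding concentrated family.

\begin{corollary}
Among continuous positive densities on $\S^1$, only the uniform density has a constant optimal weight.
\end{corollary}
\begin{proof}
If $h/k$ is constant, then $\Gamma$ is an embedded closed self-shrinking solution of the curve shortening flow. By the theorem of Abresch and Langer \cite{al}, such a curve is a circle centred at the origin. Then $k/h^2$ is constant.
\end{proof}

\begin{example}
Let $P=P_1\otimes\dots\otimes P_j$ on the flat torus, where each $P_i$ has a continuous positive density on $\S^1$. By tensorisation, $\mathrm{diag}(\tau_1^*(x_1),\dots,\tau_j^*(x_j))$ is a Chernoff weight of cost $\sum_iV(P_i)$. The map formed from the $j$ ovals is $1$-Lipschitz and has this variance. So this diagonal weight is optimal among all matrix weights.
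\end{example}

\section{Round Distributions on Spheres}

Corollary \ref{cor:kepler} shows that roundness is exceptional on the circle. We now show that it is common in higher dimensions. Throughout this section $r(x)=1-\langle m,x\rangle$.

\begin{lemma}\label{lem:split}
Let $\sigma$ be a conductance, $\lambda$ a finite measure on $\S^n$, and $b\in\R^{n+1}$. The equations $\D_\sigma(x_i,\phi)=\int(x_i-b_i)\phi\,d\lambda$ hold for all $i$ and all $\phi\in C^1(\S^n)$ if and only if
\[ \tr\sigma=(1-\langle b,x\rangle)\lambda\qquad\text{and}\qquad\int\tr(\nabla v\,d\sigma)=-\int\langle b,v\rangle d\lambda \]
for all $C^1$ tangent vector fields $v$.
\end{lemma}
\begin{proof}
Test the $i$-th equation with the $i$-th coordinate of a map $\Phi:\S^n\to\R^{n+1}$, and sum over $i$. Write $\Phi=\phi x+v$ with $v$ tangent. The tangential part of the derivative of $\Phi$ is $\phi I+\nabla v$, and $\langle x-b,\Phi\rangle=(1-\langle b,x\rangle)\phi-\langle b,v\rangle$. The two identities are the cases $v=0$ and $\phi=0$.
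\end{proof}

Suppose that $P$ is round and $\sigma$ is minimal. Then equality holds in \eqref{eq:weak} for $F(x)=x$, so every $x_i$ satisfies \eqref{eq:EL}. By Lemma \ref{lem:split}, $\tr\sigma=rP$. Hence $\sigma=wP$ for an optimal weight $w$, and
\begin{equation}\label{eq:stein}
\tr w=r,\qquad\E[\tr(w\nabla v)]=-\E\langle m,v\rangle .
\end{equation}
On $\S^1$ the second identity reads $\E[wf']=\rho\E[\sin(X)f]$, which is Lewis's identity up to the factor $\rho$. Conversely, the second identity with $v=\nabla\langle m,x\rangle$ does not fix the cost, so by the analogue of Lewis's identity on $\S^n$ we always mean the pair \eqref{eq:stein}. A Chernoff weight satisfying this pair has cost $\E[r]=1-\rho^2$, and then $P$ is round.

\subsection{The Christoffel Problem}

Write $m=\rho e$ with $|e|=1$, and $x=ye+x_\perp$ with $x_\perp\perp e$. Define
\begin{equation}\label{eq:mobius}
M(x)=\frac{(y-\rho)e+\sqrt{1-\rho^2}\,x_\perp}{1-\rho y},\qquad\nu_P=M_\#(rP),
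\end{equation}
where $M_\#$ denotes the push-forward. The map $M$ is a M\"obius transformation of $\S^n$, and $r(x)M(x)$ is an invertible linear function of $x-m$. We write $\xi=M(x)$ and $\lambda=(1-\rho^2)\nu_P$, so that $\lambda(\S^n)=(1-\rho^2)^2$.

To a conductance $\sigma$ we associate the conductance $\tilde\sigma=M_\#(r^2\,DM\,\sigma\,DM^{\mathsf T})$. This correspondence is a bijection, and $\D_{\tilde\sigma}(g_1,g_2)=\D_{r^2\sigma}(g_1\circ M,g_2\circ M)$. Put
\[ Q(f_1,f_2)=\D_\sigma(f_1,f_2)-\E[f_1f_2],\qquad\tilde Q(g_1,g_2)=\D_{\tilde\sigma}(g_1,g_2)-\int g_1g_2\,d\lambda . \]

\begin{lemma}\label{lem:boost}
The functions $x_i-m_i$ all lie in the kernel of $Q$ if and only if the functions $\xi_i$ all lie in the kernel of $\tilde Q$. In that case $Q(f_1,f_2)=\tilde Q(g_1,g_2)$ whenever $f_j=r\cdot(g_j\circ M)$.
\end{lemma}
\begin{proof}
The product rule gives
\begin{equation}\label{eq:product}
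Q(r\phi_1,r\phi_2)=\D_{r^2\sigma}(\phi_1,\phi_2)+Q(r,r\phi_1\phi_2).
\end{equation}
Suppose that the $x_i-m_i$ lie in the kernel of $Q$. Since $r=1-\rho^2-\langle m,x-m\rangle$, we have $Q(r,\phi)=-(1-\rho^2)\E[\phi]$. Then \eqref{eq:product} with $\phi_j=g_j\circ M$ is the identity $Q(f_1,f_2)=\tilde Q(g_1,g_2)$.

Suppose instead that the $\xi_i$ lie in the kernel of $\tilde Q$. The function $u=1/(r\circ M^{-1})$ equals $(1+\langle m,\xi\rangle)/(1-\rho^2)$, so $\tilde Q(u,\phi)=-\int\phi\,d\nu_P$. Apply \eqref{eq:product} to $\tilde Q$, with $u$ in place of $r$ and $\phi_j=f_j\circ M^{-1}$. Since $u\nu_P=M_\#P$, we obtain the same identity.

In either case, the identity carries one kernel statement to the other, because $rM$ is an invertible linear function of $x-m$.
\end{proof}

We recall some facts about mixed volumes $\mathsf V$ and mixed area measures $S$ from \cite[Sections 2.5, 5.1 and 7.3]{schneider}. Their formulation in terms of operators goes back to Hilbert; see \cite{svh}. Write $D^2g=\nabla^2g+gI$. Let $K_1,\dots,K_{n-1}\subset\R^{n+1}$ be smooth convex bodies of positive curvature, with support functions $h_j$. Define a tensor field $a$ by
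\[ \tr(aA)=\mathsf D(A,D^2h_1,\dots,D^2h_{n-1})\qquad\text{for all symmetric }A, \]
where $\mathsf D$ is the mixed discriminant. Then $a$ is positive definite and divergence free, and
\[ S(K_1,\dots,K_{n-1},B,\cdot)=\tr a\,d\xi,\qquad\mathsf V(g_1,g_2,K_1,\dots,K_{n-1})=\frac1{n+1}\int g_1\tr(aD^2g_2)d\xi . \]
The Alexandrov--Fenchel inequality states that $\mathsf V(g,1,\dots)^2\geq\mathsf V(g,g,\dots)\mathsf V(1,1,\dots)$ for support functions $g$. It holds for every smooth $g$, because adding a large constant turns $g$ into a support function and leaves the inequality unchanged. Mixed area measures depend weakly continuously on the bodies. In $\R^3$, the first area measure of $K$ is $S(K,B,\cdot)$.

\begin{theorem}\label{thm:sphere}
Let $P$ be a distribution on $\S^n$, $n\geq2$, other than a point mass.
\begin{enumerate}[a)]
\item If $\nu_P=S(K_1,\dots,K_{n-1},B,\cdot)$ for some convex bodies $K_j$, then $P$ is round.
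\item If $n=2$, then $P$ is round if and only if $\nu_P$ is the first area measure of a convex body. The optimal weight is then unique up to $P$-null sets.
\end{enumerate}
\end{theorem}
\begin{proof}
For a), rescale $K_1$ so that the mixed area measure is $\lambda$. If the bodies are smooth with positive curvature, put $\tilde\sigma=a\,d\xi$. Integration by parts gives $\tilde Q(g_1,g_2)=-(n+1)\mathsf V(g_1,g_2,K_1,\dots,K_{n-1})$. Since $D^2\xi_i=0$, this and the Alexandrov--Fenchel inequality give
\begin{equation}\label{eq:AF}
\tilde Q(\xi_i,g)=0,\qquad\tilde Q(g,g)\geq-\frac{(\int g\,d\lambda)^2}{\lambda(\S^n)}
\end{equation}
for all smooth $g$, and hence for all $g\in C^1(\S^n)$.

For general bodies, approximate them by smooth ones of positive curvature. The traces of the corresponding conductances converge weakly to $\lambda$. So a subsequence of the conductances converges weakly to some $\tilde\sigma$, and \eqref{eq:AF} passes to the limit.

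Let $\sigma$ correspond to $\tilde\sigma$. If $f=r\cdot(g\circ M)$, then $\int g\,d\lambda=(1-\rho^2)\E[f]$. By Lemma \ref{lem:boost}, the inequality in \eqref{eq:AF} becomes $Q(f,f)\geq-\E[f]^2$, which says that $\sigma$ is admissible. By Lemmas \ref{lem:boost} and \ref{lem:split}, $\int\tr d\sigma=\E[r]=1-\rho^2$. Thus $V(P)\leq1-\rho^2$, and $P$ is round.

For b), suppose that $P$ is round and let $\sigma$ be minimal. By \eqref{eq:EL} and Lemma \ref{lem:boost}, the $\xi_i$ lie in the kernel of $\tilde Q$. By Lemma \ref{lem:split} with $b=0$, the conductance $\tilde\sigma$ is divergence free and has trace $\lambda$. Average $\tilde\sigma$ against a smooth approximate identity on $SO(3)$. We obtain smooth, positive semi-definite, divergence free fields $a_j$ such that $\tr a_j\,d\xi\to\lambda$ weakly.

Testing the divergence with $v=\nabla\xi_i$, for which $\nabla v=-\xi_iI$, shows that $\tr a_j$ is orthogonal to the linear functions. So the equation $\Delta h_j+2h_j=\tr a_j$ has a smooth solution that is also orthogonal to them. The field
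\[ b_j=(\tr D^2h_j)I-D^2h_j \]
has the same trace as $a_j$. It is divergence free, because $\mathrm{div}\nabla^2h_j=\nabla\Delta h_j+\nabla h_j$ on $\S^2$. A trace free, divergence free symmetric tensor on $\S^2$ is the real part of a holomorphic quadratic differential, and therefore vanishes. Hence $a_j=b_j$.

In dimension two, $b_j$ and $D^2h_j$ have the same eigenvalues. So $D^2h_j\geq0$, and $h_j$ is the support function of a convex body $L_j$ with $2S(L_j,B,\cdot)=\tr a_j\,d\xi$. These bodies have their Steiner point at the origin and have a common mean width, so they are uniformly bounded. By Blaschke's selection theorem, $\lambda=2S(L,B,\cdot)$ for some convex body $L$. A dilate of $L$ has first area measure $\nu_P$.

Finally, by \eqref{eq:stein} the difference of two minimal conductances is trace free and divergence free. The same smoothing argument shows that it vanishes.
\end{proof}

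\begin{remark}
For $n=1$ the list of bodies in a) is empty, and the condition becomes that $\nu_P$ is a multiple of arclength. This is again the family $p\propto(1-\rho\cos x)^{-2}$.
\end{remark}

\subsection{Rotationally Symmetric Distributions}

Suppose now that $P$ has density $G(y)$, where $y=\langle x,e\rangle$, $m=\rho e$, and $G$ is continuous and positive on $[-1,1]$. The real random variable $Y=\langle X,e\rangle$ has density proportional to $q$ and Stein kernel $\tau_Y$, where
\[ q(y)=G(y)(1-y^2)^{n/2-1},\qquad\tau_Y(y)=\frac1{q(y)}\int_y^1(t-\rho)q(t)dt . \]

\begin{theorem}\label{thm:zonal}
Let $n\geq2$. Such a distribution is round if and only if
\begin{equation}\label{eq:criterion}
\tau_Y(y)\leq(1-y^2)(1-\rho y)\qquad\text{for }-1<y<1 .
\end{equation}
An optimal weight is then given by the eigenvalues
\[ w_1=\frac{\tau_Y(y)}{1-y^2}\ \text{ along meridians},\qquad w_2=\frac{1-\rho y-w_1}{n-1}\ \text{ along parallels}. \]
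Condition \eqref{eq:criterion} holds whenever $G$ is $C^1$ and log-concave.
\end{theorem}
\begin{proof}
Suppose that $P$ is round. Average an optimal weight over the orthogonal maps fixing $e$. The result is optimal, and the meridian direction is an eigenvector, with eigenvalue $w_1(y)$ say. Identity \eqref{eq:EL} for $f=y$ gives
\[ \E[w_1(Y)(1-Y^2)\phi'(Y)]=\E[(Y-\rho)\phi(Y)]\qquad\text{for all }\phi\in C^1[-1,1]. \]
So $w_1(1-y^2)=\tau_Y$ almost everywhere. Since $w_1\leq\tr w=1-\rho y$, we obtain \eqref{eq:criterion}.

Conversely, assume \eqref{eq:criterion}. The stated field is then a weight of cost $1-\rho^2$, and we must prove \eqref{eq:chernoff}. Write $x=\cos\theta\,e+\sin\theta\,\omega$ with $\omega\in\S^{n-1}$. Split a smooth $f$ as $f_0(\theta)+f_1(\theta,\omega)$, where $f_1$ has mean zero in $\omega$. Both sides of \eqref{eq:chernoff} split without cross terms. For $f_0$, the inequality is Chernoff's inequality for $Y$.

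For $f_1$, put $b(\theta)=G(\cos\theta)\sin^{n-1}\theta$ and $a=w_1b$. The spectral gap of $\S^{n-1}$ is $n-1$, so it is enough to show for each fixed $\omega$ that
\begin{equation}\label{eq:mode}
\int_0^\pi\big(af_1'^2+Uf_1^2\big)d\theta\geq0,\qquad U=\Big(\frac{(n-1)w_2}{\sin^2\theta}-1\Big)b,
\end{equation}
where primes denote derivatives in $\theta$. The definition of $\tau_Y$ gives $(a\sin\theta)'=(\cos\theta-\rho)b$. Hence
\[ (a\cos\theta)'=\frac{b}{\sin\theta}\big(\cos^2\theta-\rho\cos\theta-w_1\big)=U\sin\theta . \]
Write $f_1=\psi\sin\theta$, where $\psi$ is bounded because $f$ is Lipschitz. Then
\[ af_1'^2+Uf_1^2=a\psi'^2\sin^2\theta+(a\psi^2\sin\theta\cos\theta)' . \]
The boundary terms vanish, which proves \eqref{eq:mode}.

For the last claim, put $H(y)=(1-y^2)(1-\rho y)q(y)-\int_y^1(t-\rho)q(t)dt$. Then $H(\pm1)=0$, and differentiation gives
\[ H'(y)=(1-y^2)(1-\rho y)q(y)\bigg(\frac{G'(y)}{G(y)}-\frac{2\rho}{1-\rho y}-\frac{(n-1)y}{1-y^2}\bigg). \]
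If $G$ is log-concave, the last factor decreases strictly from $+\infty$ to $-\infty$. So $H$ first increases and then decreases. Hence $H\geq0$, which is \eqref{eq:criterion}.
\end{proof}

\begin{example}
The von Mises--Fisher distribution has $G\propto e^{\kappa y}$, so it is round for all $\kappa>0$ and all $n\geq2$. The largest spectral gap at unit cost is therefore
\[ \frac1{1-\rho^2},\qquad\rho=\frac{I_{(n+1)/2}(\kappa)}{I_{(n-1)/2}(\kappa)}, \]
where $I_\alpha$ is the modified Bessel function of the first kind. On $\S^2$ the optimal weight is unique and elementary, since
\[ \tau_Y(y)=\frac1\kappa\Big(\coth\kappa-y-\frac{e^{-\kappa y}}{\sinh\kappa}\Big). \]
On $\S^1$, Corollary \ref{cor:kepler} shows that the largest gap is strictly smaller than $1/(1-\rho^2)$.
\end{example}

\begin{example}
The rotationally symmetric Bingham, or Watson, distribution on $\S^2$ has $G\propto e^{\kappa y^2}$ and $\rho=0$. It is round for $\kappa\leq0$ by log-concavity. For $\kappa>0$ we have $\tau_Y=(e^{\kappa(1-y^2)}-1)/(2\kappa)$, and \eqref{eq:criterion} is most restrictive at $y=0$. So the distribution is round exactly when $\kappa\leq\kappa_*$, where $\kappa_*\approx1.256$ is the positive root of $e^\kappa=1+2\kappa$.
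\end{example}

\section{Discussion}

The sine in \eqref{eq:tauc} comes from fixing the standard embedding of the circle in advance. Theorem \ref{thm:circle} shows that the Euclidean properties of the Stein kernel are recovered once the embedding is allowed to depend on the distribution. The price is that the oval is defined implicitly. Every oval gives an explicit example, but we have no closed form for the oval of the von Mises distribution. The optimal value is always within a fixed factor of the round one: comparing arcs with chords gives $1-\rho^2\leq V(P)\leq\frac{\pi^2}4(1-\rho^2)$ in every dimension.

Three questions remain open here. We have not identified the maximising map for distributions on $\S^n$, $n\geq2$, that are not round. For $n\geq3$, without rotational symmetry, we have only a sufficient condition for roundness. Lastly, our proof on the circle uses the cost $\E[w]$ to obtain a curve of unit speed, so it does not cover the $L^q$ constraints of \cite{lprss} with $q>1$.

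\end{document}
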